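# Limits of Solution Compression in FOND Planning: Tournaments, Tie-Breaking, and the Price of Unambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressor of Messa and Pereira represents a solution of a fully-observable non-deterministic (FOND) planning task with the fewest partial states, under the requirement that no reached state is offered two actions. In this work, we determine how much this requirement can cost, even when the compressor receives the best possible solution. We consider SAS+ tasks with $n$ variables of domain size $q$ and one control variable. We assume that the task is solved by rules that each test at most $k$ of the $n$ variables, and that any matching rule may be followed. For fixed $k$, we show that $q^{(1-2^{-k}+o(1))n}$ unambiguous rules per control value always suffice. The exponent $1-2^{-k}$ is optimal: for every $\varepsilon>0$ and a sufficiently large constant $q$, some tasks with $O(n)$ such rules need $q^{(1-2^{-k}-\varepsilon)n}$ unambiguous ones. For STRIPS tasks whose rules test at most $w$ facts and overlap at most $\Delta$ other rules, the worst-case growth factor is $\Theta(w^{\lceil\Delta/2\rceil})$ for fixed $\Delta$. The upper bounds use a tie-breaking rule based on tournaments, and the SAS+ lower bounds extract dominance relations from an arbitrary unambiguous policy.

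**Keywords:** FOND Planning, Compression, Partial States, Lower Bounds, Tournaments

## 1. Introduction

A plan for an uncertain environment must say what to do in every situation that can arise. In fully-observable non-deterministic (FOND) planning, there are often exponentially many such situations. Planners therefore describe policies by *rules*, each of which maps a partial state to an action (Muise et al., 2012).

A state may match several rules with different actions, and the literature handles this in several ways. The agent may be allowed to take any of the offered actions (Cimatti et al., 2003). The rules may be ranked (Muise et al., 2012; Aminof et al., 2026). The agent may also remember which node of a controller it is in (Geffner and Geffner, 2018).

Messa and Pereira (2026) instead require *unambiguity*: all rules matching a reached state must agree. Their *compressor* finds a smallest unambiguous representation of a given solution, and on their benchmarks the results are about as compact as those of other planners. They point out that another solution of the same task could compress better. This raises the question of how far compression can go when the solution is also chosen optimally.

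We study this question for tasks that have an *order-free* solution, that is, a set of rules that works no matter which matching rule is followed. In such tasks, unambiguity is the only obstacle to using those rules as they are. We prove the following results.

1. **An upper bound.** Consider an SAS+ task with $n$ variables of domain size $q$ and one control variable. Suppose that each rule of an order-free solution tests at most $k$ of the $n$ variables, with $k$ fixed. Then some solution compresses to $q^{(1-2^{-k}+o(1))n}$ rules per control value (Theorem 1).
2. **A matching lower bound.** For every $k$ and $\varepsilon>0$, and a sufficiently large constant $q$, there are such tasks with $O(n)$ order-free rules in which no solution compresses below $q^{(1-2^{-k}-\varepsilon)n}$ rules (Theorem 3).
3. **Incompressible tasks.** For fixed $k\le n\le 2^{k+1}-2$ and growing $q$, there are tasks with $O(q^k)$ order-free rules in which compression saves only a constant factor over listing all states (Theorem 2).
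4. **A tight bound for STRIPS.** If each order-free rule tests at most $w$ facts and overlaps at most $\Delta$ other rules, the worst-case growth factor is $\Theta(w^{\lceil\Delta/2\rceil})$ for fixed $\Delta$ (Theorem 4). Breaking ties by a ranking can cost the square of $w^{\Delta/2}$.

The tasks in the second and third results are obtained by probabilistic arguments. All lower bounds concern the representation, so they hold for any search algorithm and any compression procedure that returns unambiguous policies.

As far as we know, these are the first tight bounds on the size of unambiguous policies. The closest earlier work comes from complexity theory. Miltersen et al. (2005) determine the cost of converting a CNF into a DNF. There the function is fixed, while here we minimize over all ways of breaking ties.

Committing to one answer among several valid ones has also been studied. Hemaspaandra et al. (1996) use tournaments for this purpose. Huynh and Nordström (2012) and Göös and Pitassi (2018) use inputs that have a single valid answer, and Goldwasser et al. (2021) prove query lower bounds for returning a canonical answer. We borrow the use of tournaments and of single-answer inputs. These works do not determine the number of rules required, or its exponent. The constant $2^{-k}$ comes from Schütte's problem on tournaments in which every $k$ players are beaten by a common player (Erdős, 1963).

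### 1.1. Outline

- We first give **background** on partial policies and define the quantity we bound (Section 2).
- We then present **the champion rule** and prove the upper bound (Section 3).
- Next, we construct **tasks that resist compression** (Section 4).
- Finally, we treat **STRIPS tasks** (Section 5) and conclude (Section 6).

Appendix A lists the main symbols.

## 2. Background on FOND Planning and Partial Policies

We write $[n]=\{1,\dots,n\}$. An SAS+ FOND task $\Pi$ has finitely many variables with finite domains. A *partial state* $p$ assigns values to some of the variables, and a *state* assigns values to all of them. A state $s$ *matches* $p$, written $s\models p$, iff it agrees with every assignment of $p$.

The task has an initial state $s_{\mathcal I}$, a goal given by a partial state, and a set of actions. We assume that $s_{\mathcal I}$ is not a goal state. Each action has a partial state as its precondition and a list of effects. Each effect is a partial state, and applying the action overwrites the current state with a non-deterministically chosen effect. STRIPS is the case in which all variables are Boolean *facts*, and preconditions and goals only require facts to be true. Messa and Pereira (2026) present the compressor for STRIPS and implement it for SAS+.

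A *policy* maps some non-goal states to applicable actions. It is a *solution* iff it maps $s_{\mathcal I}$, every outcome of a chosen action is a mapped state or a goal state, and from every mapped state some execution of the policy reaches the goal.

### 2.1. Order-Free and Unambiguous Solutions

A *partial policy* $\tau$ maps some partial states to actions. We call each mapping $p\mapsto a$ a *rule*, and write $|\tau|$ for the number of rules. The set $\tau[s]$ contains the actions of the rules that $s$ matches. A *resolution* of $\tau$ is a function $\pi$, defined exactly on the states with $\tau[s]\neq\emptyset$, such that $\pi[s]\in\tau[s]$.

**Definition 1.** A partial policy $\tau$ is an *order-free solution* iff every resolution of $\tau$, restricted to the states it reaches from $s_{\mathcal I}$, is a solution. It is an *unambiguous solution* iff, in addition, $|\tau[s]|\le1$ for every reached state $s$. We write $U(\Pi)$ for the minimum size of an unambiguous solution of $\Pi$.

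Order-free solutions follow the semantics that Cimatti et al. (2003) give to state-action tables. Unambiguous solutions are the *solution partial policies* of Messa and Pereira (2026). Their rules may conflict on states that are never reached.

Given a solution $\pi$, the compressor returns a smallest $\tau$ with $\tau[s]=\{\pi[s]\}$ on the states mapped by $\pi$ and $\tau[s]=\emptyset$ on the goal states that $\pi$ reaches. This $\tau$ is an unambiguous solution. Conversely, every unambiguous solution satisfies these conditions for the policy it induces. Therefore, **$U(\Pi)$ is the size of the smallest output of the compressor over all solutions of $\Pi$.**

**Definition 2.** An *$(n,q)$-task* has $n$ *data variables* $x_1,\dots,x_n$ with domain $[q]$, where $q\ge2$, and one *control variable* $c$ with $\kappa$ values. The *scope* of a rule is the set of data variables it assigns. A partial policy has *width* $k$ iff all its scopes have size at most $k$.

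We identify data variables with their indices. In our lower bounds $\kappa=3$, and the control variable only records the phase of the task.

### 2.2. Oriented Graphs and Tail Bounds

An *oriented graph* is a directed graph without loops or cycles of length two. It is a *tournament* iff every two vertices are joined by an arc. The *dominators* of a set $A$ of vertices are
$$D(A)=\{i : i\to j\text{ for every }j\in A\}.$$
We note that $D(A)\cap A=\emptyset$.

We use the standard Hoeffding and Chernoff bounds (Mitzenmacher and Upfal, 2017). If $Y$ is a sum of $m$ independent $0/1$ variables and has mean $\mu$, then
$$\Pr[|Y-\mu|\ge a]\le 2e^{-2a^2/m},\qquad \Pr[Y\ge2\mu]\le e^{-\mu/3},\qquad \Pr[Y\le\mu/2]\le e^{-\mu/8}.$$

## 3. The Champion Rule

The obvious way to break ties is to rank the rules. However, the last rule may then be used only after checking that all others fail. In this section, we present a tie-breaking rule that spreads these checks evenly.

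Let $I$ be a finite, totally ordered set of *items*. Let $\rhd$ ("beats") be an asymmetric relation on $I$, which may have cycles.

**Definition 3.** An item of a non-empty set $O\subseteq I$ is a *contender* iff it beats every earlier item of $O$. The *champion* of $O$ is its last contender.

The champion exists because the first item of $O$ is a contender. The definition resembles agenda voting (Banks, 1985), but it compares each item with all earlier items, including those that are not contenders.

### 3.1. Example

Consider three rules $(x_i=1)\mapsto a_i$, for $i\in[3]$, and suppose that every state matching one of them is reached. If we always prefer the lowest index, then $a_3$ is taken exactly at the states $(u,v,1)$ with $u,v\ne1$. This needs $(q-1)^2$ rules.

Now let $1\rhd2\rhd3\rhd1$, and follow the champion of the matching rules. The resulting policy is represented by
$$(x_1=1,\,x_3=v)\mapsto a_1,\qquad (x_2=1,\,x_1=v)\mapsto a_2,\qquad (x_3=1,\,x_2=v)\mapsto a_3$$
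for each $v\neq1$, together with $(1,1,1)\mapsto a_1$. These are only $3q-2$ rules.

### 3.2. Theoretical Properties

The key property is that adding items beaten by the champion never changes the champion.

**Lemma 1.** *Let $A$ be the champion of $O$, and let $O\subseteq O'\subseteq I$. If $A$ beats every item of $O'\setminus O$, then $A$ is the champion of $O'$.*

*Proof.* The item $A$ is a contender of $O'$, since it beats all earlier items of $O$ and all new items. Let $B\in O'$ come after $A$. If $B\in O$, then $B$ fails to beat some earlier item of $O$, which is still present. If $B\notin O$, then $A\rhd B$, so $B$ fails to beat $A$. In both cases, $B$ is not a contender. $\square$

We also need tournaments with many dominators. The following is the random construction of Erdős (1963).

**Lemma 2.** *For every $k\ge1$ and $\varepsilon>0$, there is a tournament on some set $[b]$ with $|D(A)|\ge(2^{-k}-\varepsilon)b$ whenever $|A|\le k$.*

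*Proof.* Orient each pair by a fair coin. Then $|D(A)|$ is a sum of at most $b$ independent $0/1$ variables. Its mean is at least $(b-k)2^{-k}$, which is at least $(2^{-k}-\varepsilon/2)b$ for large $b$. There are at most $(b+1)^k$ sets $A$. Hence the probability of failure is at most $2(b+1)^ke^{-\varepsilon^2b/2}$, which is below $1$ for large $b$. $\square$

**Theorem 1.** *For every $k\ge1$ and $\varepsilon>0$, there is an $n_0$ such that, for all $n\ge n_0$ and $q\ge2$, every $(n,q)$-task $\Pi$ with an order-free solution of width $k$ satisfies*
$$U(\Pi)\le \kappa\, q^{(1-2^{-k}+\varepsilon)n}.$$

*Proof.* We may assume that $\varepsilon<2^{-k}$. Let $\tau$ be the order-free solution. Take the tournament on $[b]$ that Lemma 2 gives for $\varepsilon/2$. Partition the data variables into $b$ blocks, each of size at least $\lfloor n/b\rfloor$.

The *type* of a rule is the set of blocks that its scope meets. There are at most $\nu=(b+1)^k$ types. For types $A$ and $B$, let
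$$A\rhd B\quad\text{iff}\quad B\cap D(A)\neq\emptyset .$$
This relation is asymmetric, because $i\in B\cap D(A)$ and $j\in A\cap D(B)$ would give both $i\to j$ and $j\to i$. Fix any total orders on the types and on the rules.

For a state $s$ with $\tau[s]\ne\emptyset$, let $O(s)$ be the set of types of the rules it matches, and let $A$ be the champion of $O(s)$. Let $\pi[s]$ be the action of the first rule of type $A$ that $s$ matches. Then $\pi$ is a resolution of $\tau$.

For each type in $O(s)$, select one rule of that type that $s$ matches. Let $W$ be the union of the selected scopes, so that $|W|\le k\nu$. Let $p_s$ be the restriction of $s$ to the control variable, to $W$, and to all blocks outside $D(A)$.

We claim that every $s'\models p_s$ has $\pi[s']=\pi[s]$. The state $s'$ matches the selected rules, so $O(s)\subseteq O(s')$. A rule whose type is disjoint from $D(A)$ is matched by $s'$ iff it is matched by $s$. Therefore, every type in $O(s')\setminus O(s)$ meets $D(A)$, and is beaten by $A$. By Lemma 1, $A$ is the champion of $O(s')$. Finally, $A\cap D(A)=\emptyset$, so $s$ and $s'$ match the same rules of type $A$. This proves the claim.

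The rules $p_s\mapsto\pi[s]$ thus offer exactly $\pi[s']$ at each state $s'$ where $\pi$ is defined, and offer nothing elsewhere. Since $\tau$ is order-free, they form an unambiguous solution.

It remains to count them. The set of variables assigned by $p_s$ is determined by $A$ and $W$, which gives at most $\nu(n+1)^{k\nu}$ possibilities. Each $p_s$ leaves at least
$$|D(A)|\lfloor n/b\rfloor-k\nu\ \ge\ (2^{-k}-\varepsilon/2)n-b-k\nu$$
data variables unassigned. The number of rules is therefore at most
$$\nu(n+1)^{k\nu}q^{b+k\nu}\cdot\kappa\, q^{(1-2^{-k}+\varepsilon/2)n}.$$
Since $q\ge2$, the factor $\nu(n+1)^{k\nu}q^{b+k\nu}$ is at most $q^{\varepsilon n/2}$ once $n$ is large in terms of $k$ and $\varepsilon$. $\square$

## 4. Tasks That Resist Compression

In this section, we show that the exponent of Theorem 1 is optimal. The difficulty is that a policy may break ties in a way that depends arbitrarily on the values of all variables.

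We first show that any unambiguous solution still defines an oriented graph at each state. In each of these graphs, some scope has few dominators. We then choose the task so that the graphs cannot predict which scope the agent will have to use.

### 4.1. The Tasks

Let $H$ be a non-empty family of $k$-element subsets of $[n]$, which we call scopes. Let $G\subseteq[q]^k$ be non-empty. For $x\in[q]^n$ and $S\in H$, let $x_S$ be the tuple of values of the variables in $S$, in increasing order of index. The scope $S$ is *active* at $x$ iff $x_S\in G$.

The $(n,q)$-task $\Pi(H,G)$ has control values $\mathtt{open}$, $\mathtt{closed}$, and $\mathtt{done}$. Initially, $c=\mathtt{open}$ and every data variable is $1$. The goal is $c=\mathtt{done}$. There are two kinds of actions.

- The action $\mathtt{mix}$ requires $c=\mathtt{open}$. It has an effect $x_j:=v$ for each $j\in[n]$ and $v\in[q]$. It also has an effect $(c:=\mathtt{closed},\ x_S:=t)$ for each $S\in H$ and $t\in G$.
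- For each $S\in H$ and $t\in G$, the action $\mathtt{finish}_{S,t}$ requires $c=\mathtt{closed}$ and $x_S=t$. Its only effect is $c:=\mathtt{done}$.

Only $\mathtt{mix}$ is applicable at open states. Hence every solution reaches all open states, and it reaches $(\mathtt{closed},x)$ iff some scope is active at $x$. From such a state, any applicable action achieves the goal.

Mapping each precondition to its action therefore gives an order-free solution of width $k$ with $1+|H||G|$ rules. Each effect of $\mathtt{mix}$ guarantees the precondition of a specific rule, so these rules also form a controller in the sense of Geffner and Geffner (2018).

### 4.2. The Oriented Graphs of a Policy

**Lemma 3.** *Let $\tau$ be an unambiguous solution of $\Pi(H,G)$. There are oriented graphs $T_x$ on $[n]$, one for each $x\in[q]^n$, with the following properties, where $D_x$ denotes dominators in $T_x$.*

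*(a) For each $j\in[n]$, the set of in-neighbors of $j$ in $T_x$ does not depend on $x_j$.*

*(b) For each $S\in H$ and $u\ge0$, there are at most $|\tau|\,q^u$ points $x$ at which $S$ is the only active scope and $|D_x(S)|\le u$.*

*Proof.* Consider a rule of $\tau$ that some reached closed state matches. Its action is some $\mathtt{finish}_{S,t}$. This action is taken at every reached closed state matching the rule, so all these states have $x_S=t$. Take the rule's assignments to data variables and add $x_S=t$. We call the result a *pattern* with *label* $S$. There are at most $|\tau|$ patterns, and every $x$ with an active scope matches one of them.

If $x$ matches a pattern, then the label is active at $x$. Thus $(\mathtt{closed},x)$ is reached and matches the original rule. By unambiguity, no $x$ matches two patterns with different labels.

Put the arc $i\to j$ in $T_x$ iff there is a pattern that

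- has $j$ in its label,
- leaves variable $i$ unassigned, and
- agrees with $x$ on all its assigned variables, except possibly $j$.

This condition does not involve $x_j$, which gives (a). There are no loops, because a pattern assigns all variables in its label.

Assume, for the sake of contradiction, that a pattern $p$ witnesses $i\to j$ and a pattern $p'$ witnesses $j\to i$. Change $x$ by giving variable $j$ its value in $p$ and variable $i$ its value in $p'$. The resulting point matches both $p$ and $p'$. However, $i$ is in the label of $p'$ and not in the label of $p$. This is a contradiction, so $T_x$ is an oriented graph.

For (b), let $x$ be one of the points counted, and let $p$ be a pattern it matches. The label of $p$ is $S$. Every variable that $p$ leaves unassigned has an arc in $T_x$ to every $j\in S$, and so belongs to $D_x(S)$. Hence at most $q^u$ points match $p$. Summing over these patterns gives (b). $\square$

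### 4.3. Choosing the Relation $G$

By (a), the set $D_x(S)$ is an intersection of $k$ sets, each of which ignores one variable of $S$. We choose $G$ to be unpredictable from information of this kind. The idea comes from the discrepancy method for multiparty communication (Babai et al., 1992).

For $t\in[q]^k$, let $t_{-j}$ be $t$ without its $j$-th entry.

**Definition 4.** A set $X\subseteq[q]^k$ is *$r$-simple* iff there are an integer $0\le h\le r$ and, for each $j\in[k]$, functions $\beta_j:[q]^{k-1}\to\{0,1\}$ and $N_j:[q]^{k-1}\to2^{[r]}$ such that
$$X=\Big\{t:\ \beta_j(t_{-j})=1\text{ for all }j,\ \text{ and }\ \Big|\bigcap_{j=1}^kN_j(t_{-j})\Big|\le h\Big\}.$$

A *line* is a set of $q$ tuples of $[q]^k$ that agree in all entries but one.

**Lemma 4.** *Let $0<\rho,\alpha\le1$. Suppose that $\rho\alpha q\ge16k(r+1)$ and $\rho\sqrt q\ge3k$. Then there is a non-empty $G\subseteq[q]^k$ such that:*

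*(i) every line contains at most $2\rho q$ tuples of $G$; and*

*(ii) every $r$-simple set $X$ with $|X|\ge\alpha q^k$ has $|X\cap G|\ge\rho|X|/2$.*

*Proof.* Include each tuple in $G$ independently with probability $\rho$. There are $kq^{k-1}$ lines, and $\rho q/3\ge k\sqrt q\ge k\ln q$. Thus (i) fails with probability at most $kq^{k-1}e^{-\rho q/3}\le k/q\le1/9$.

Let $K=k(r+1)q^{k-1}$. There are at most $(r+1)2^K\le2^{2K-1}$ sets that are $r$-simple. Each one of size at least $\alpha q^k$ violates (ii) with probability at most $e^{-\rho\alpha q^k/8}\le e^{-2K}$. Thus (ii) fails with probability below $1/2$.

Some $G$ therefore satisfies both properties. It is non-empty because $[q]^k$ is $r$-simple. $\square$

We apply the lemma to slices. Given $S\in H$, a *context* $y$ is an assignment to the data variables outside $S$. We write $(y,t)$ for the point that extends $y$ with $x_S=t$. The *slice* of a set $B\subseteq[q]^n$ at $y$ is $B_y=\{t:(y,t)\in B\}$.

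**Note 1.** Fix $S\in H$, a context $y$, a list $i_1,\dots,i_r\in[n]$, and an integer $0\le h\le r$. Consider the tuples $t$ such that no scope other than $S$ is active at $(y,t)$, and at most $h$ entries of the list lie in $D_{(y,t)}(S)$. These tuples form an $r$-simple set.

Indeed, let $v_j$ be the $j$-th variable of $S$. Let $\beta_j$ say that no scope avoiding $v_j$ is active, and let $N_j=\{\ell: i_\ell\to v_j\text{ in }T_{(y,t)}\}$. Clearly $\beta_j$ does not depend on $t_j$, and neither does $N_j$, by Lemma 3(a). Since all scopes have size $k$, the scopes other than $S$ are exactly those that avoid some $v_j$.

### 4.4. A Lower Bound for Every Number of Variables

For $n\ge k$, let $d(n,k)$ be the largest $d$ such that some oriented graph on $[n]$ has $|D(S)|\ge d$ for every $k$-element set $S$. The next lemma is the halving argument of Erdős (1963).

**Lemma 5.** *We have $d(n,k)\le n/2^k$. If $n\le2^{k+1}-2$, then $d(n,k)=0$.*

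*Proof.* In an oriented graph, every non-empty set $W$ contains a vertex with at most $(|W|-1)/2$ in-neighbors in $W$. Start with $W=[n]$. Repeatedly select such a vertex and replace $W$ by its in-neighbors in $W$. Each step at least halves $|W|+1$, and $W$ is always the set of dominators of the selected vertices.

If $W$ becomes empty within $k$ steps, some $k$-element set has no dominator. Otherwise, some $k$-element set has at most $(n+1)/2^k-1$ dominators. Both claims follow. $\square$

**Theorem 2.** *Let $n\ge k\ge1$, $M=\binom nk$, and $q\ge256k(n+1)M^2$. There is an $(n,q)$-task $\Pi$ with $\kappa=3$ that has an order-free solution of width $k$ with at most $1+q^k/2$ rules, and*
$$U(\Pi)\ \ge\ \frac{q^{\,n-d(n,k)}}{32M^2}.$$

*Proof.* Let $H$ contain all $k$-element subsets of $[n]$. Take $G$ from Lemma 4 with $r=n$ and $\rho=\alpha=1/(4M)$. The hypotheses hold by the bound on $q$. By (i), $|G|\le q^k/(2M)$, which bounds the size of the order-free solution. It also shows that the set $Z$ of points with no active scope has $|Z|\ge q^n/2$.

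Let $\tau$ be an unambiguous solution of $\Pi(H,G)$, and let $d=d(n,k)$. For each $z\in Z$, some scope $S$ has $|D_z(S)|\le d$. Hence there is an $S\in H$ for which
$$B=\{x:\ \text{no scope other than $S$ is active at $x$, and } |D_x(S)|\le d\}$$
has at least $q^n/(2M)$ points.

By Note 1 with the list $1,\dots,n$, every slice of $B$ is $n$-simple. Slices of size below $\alpha q^k$ hold at most $q^n/(4M)$ points in total, so the other slices hold at least $q^n/(4M)$ points. By (ii), at least a fraction $\rho/2$ of the latter have $x_S\in G$.

We have found $q^n/(32M^2)$ points at which $S$ is the only active scope and $|D_x(S)|\le d$. The theorem follows from Lemma 3(b). $\square$

For instance, take $k=2$ and $n=6$, so that $d(n,k)=0$. For large $q$, the task has $3q^6$ states and an order-free solution with at most $1+q^2/2$ rules. Yet the compressor returns at least $q^6/7200$ rules, whichever solution it receives.

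### 4.5. Tasks of Linear Size

Theorem 2 already matches the exponent of Theorem 1, with a domain size that grows polynomially with $n$. We now make the domain size constant and the task sparse. For this, we need a version of Lemma 5 that works with $O(n)$ scopes. The first step adapts the maximal lotteries of social choice (Fishburn, 1984).

**Lemma 6.** *Let $0<\lambda<1$, and let $n$ be sufficiently large in terms of $\lambda$. Every oriented graph on $[n]$ has a set $W$ with $|W|\ge\lambda n/2$ such that all but at most $\lambda n$ vertices have at most $(1/2+\lambda)|W|$ out-neighbors in $W$.*

*Proof.* Let $Q_{ij}$ be $1$ if $i\to j$, $-1$ if $j\to i$, and $0$ otherwise. Let $P=\{w\in[0,1]^n:\sum_jw_j=\lambda n\}$. This set is compact and convex, so von Neumann's minimax theorem gives
$$\min_{w\in P}\max_{u\in P}u^{\top}Qw=\max_{u\in P}\min_{w\in P}u^{\top}Qw\le\max_{u\in P}u^{\top}Qu=0 .$$
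Fix $w\in P$ with $u^\top Qw\le0$ for all $u\in P$, and let $E=\{i:(Qw)_i>0\}$. Then $|E|<\lambda n$, since otherwise a vector $u\in P$ supported on $E$ would give $u^\top Qw>0$. For $i\notin E$, the out-neighbors of $i$ weigh no more than its in-neighbors under $w$. Their weight is thus at most $\lambda n/2$.

Put each $j$ in $W$ independently with probability $w_j$. Apply the Hoeffding bound to at most $n+1$ sums. With positive probability, $|W|\ge\lambda n-n^{2/3}$, and every $i\notin E$ has at most $\lambda n/2+n^{2/3}$ out-neighbors in $W$. This implies the claim for large $n$. $\square$

**Lemma 7.** *For every $k\ge1$ and $0<\eta\le1/2$, there are constants $L\ge1$ and $0<\gamma\le1$ such that the following holds for all sufficiently large $n$. There is a non-empty family $H$ of $k$-element subsets of $[n]$ such that:*

- *every vertex lies in at most $L$ sets of $H$; and*
- *in every oriented graph on $[n]$, at least $\gamma|H|$ sets $S\in H$ have $|D(S)|\le(2^{-k}+\eta)n$.*

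*Proof.* Let $\lambda=\eta/(k+3)$, $\xi=\lambda(\lambda/2)^k/8$, and $m=\lceil n/\xi^2\rceil$. Draw a list of $m$ independent uniform tuples from $[n]^k$. For $A\subseteq[n]$, let $e(A)$ be the fraction of listed tuples whose entries all lie in $A$. With probability at least $1-2^{n+1}e^{-2n}$,
$$\big|e(A)-(|A|/n)^k\big|\le\xi\quad\text{for every }A\subseteq[n].\tag{1}$$
The expected fraction of tuples with a repeated entry is at most $k^2/n$. For large $n$, we can therefore fix a list that satisfies (1) and in which this fraction is at most $\xi$.

Let $L=\lceil2k^2/\xi^3\rceil$. Call a vertex *heavy* iff it occurs in more than $L$ listed tuples. There are at most $km/L\le\xi n/k$ heavy vertices. Applying (1) to the other vertices shows that at most $2\xi m$ tuples contain a heavy vertex. Discard these tuples and those with a repeated entry. Let $H$ consist of the sets of entries of the remaining tuples. This gives the first property.

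Now fix an oriented graph, and take $W$ from Lemma 6. Let $\omega=(|W|/n)^k$, so that $\xi\le\lambda\omega/8$. A vertex $i$ dominates the entries of a tuple iff they all lie in its out-neighborhood $\mathrm{out}(i)$. Hence the average of $|D(S)|/n$ over the listed tuples inside $W$ is
$$\frac1n\sum_{i=1}^n\frac{e(W\cap\mathrm{out}(i))}{e(W)}
\ \le\ \lambda+\frac{(1/2+\lambda)^k\,\omega+\xi}{\omega-\xi}
\ \le\ (1/2+\lambda)^k+2\lambda
\ \le\ 2^{-k}+(k+2)\lambda .$$
The last expression equals $2^{-k}+\eta-\lambda$, and $2^{-k}+\eta\le1$. By Markov's inequality, at least a fraction $\lambda$ of these tuples have $|D(S)|\le(2^{-k}+\eta)n$.

There are thus at least $\lambda(\omega-\xi)m\ge7\xi m$ such tuples, and at least $4\xi m$ of them were not discarded. Each set in $H$ arises from at most $L$ tuples, and $|H|\le m$. The second property holds with $\gamma=4\xi/L$. In particular, $H$ is non-empty. $\square$

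**Theorem 3.** *For every $k\ge1$ and $\varepsilon>0$, there is a constant $q$ such that, for all sufficiently large $n$, some $(n,q)$-task $\Pi$ with $\kappa=3$ has the following properties:*

- *it has $O(n)$ actions and effects, and each precondition and effect mentions at most $k+1$ variables;*
- *it has an order-free solution of width $k$ with $O(n)$ rules; and*
- *$U(\Pi)\ge q^{(1-2^{-k}-\varepsilon)n}$.*

*The hidden constants depend only on $k$ and $\varepsilon$.*

*Proof.* We may assume that $\varepsilon\le1$. Let $\eta=\varepsilon/4$, and take $H$, $L$, and $\gamma$ from Lemma 7. Set
$$\rho=\frac1{4L},\qquad\alpha=\frac{\gamma}{2^{k+1}},\qquad r=\Big\lceil\frac{k\ln q+1}{\eta^2}\Big\rceil .$$
Since $r$ grows logarithmically with $q$, we can fix $q\ge4^{1/\eta}$, independently of $n$, so that Lemma 4 applies. Let $G$ be the resulting relation, and let $\Pi=\Pi(H,G)$. The first two properties follow from $|H|\le Ln$.

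Suppose that some variables have received values, and that no scope contained in them is active. Any further variable completes at most $L$ scopes. By (i), each of these scopes is activated by at most $2\rho q$ values. Thus at least $q/2$ values of the new variable activate no scope. In particular, the set $Z$ of points with no active scope has $|Z|\ge(q/2)^n$.

Let $\tau$ be an unambiguous solution. Apply Lemma 7 to $T_z$ for each $z\in Z$, and average over $H$. We obtain an $S\in H$ for which
$$B=\{x:\ \text{no scope other than $S$ is active at $x$, and }|D_x(S)|\le(2^{-k}+\eta)n\}$$
has at least $\gamma|Z|$ points.

A context with a non-empty slice activates no scope disjoint from $S$. By the extension argument above, it extends to at least $(q/2)^k$ points of $Z$. Hence there are at most $|Z|(2/q)^k$ non-empty slices. Those of size below $\alpha q^k$ hold at most $\alpha2^k|Z|=\gamma|Z|/2$ points. The other slices, which we call *large*, hold at least $\gamma|Z|/2$ points.

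Fix a large slice $B_y$, and draw $i_1,\dots,i_r$ independently and uniformly from $[n]$. We have $2q^ke^{-2\eta^2r}<1$. By the Hoeffding bound, we can fix this list so that, for every $t\in[q]^k$, the fraction of its entries in $D_{(y,t)}(S)$ is within $\eta$ of $|D_{(y,t)}(S)|/n$.

Let $X$ be the $r$-simple set that Note 1 gives for this list and $h=\lfloor(2^{-k}+2\eta)r\rfloor$. Then $B_y\subseteq X$, and every $t\in X$ has $|D_{(y,t)}(S)|\le(2^{-k}+3\eta)n$. By (ii), $|X\cap G|\ge\rho|B_y|/2$.

Summing over the large slices, we find at least $\rho\gamma|Z|/4$ points at which $S$ is the only active scope and $|D_x(S)|\le(2^{-k}+3\eta)n$. Lemma 3(b) gives
$$|\tau|\ \ge\ \frac{\rho\gamma}{4}\,2^{-n}\,q^{(1-2^{-k}-3\eta)n}.$$
Since $q^{\eta n}\ge4^n$, this is at least $q^{(1-2^{-k}-4\eta)n}$ for large $n$. $\square$

Theorems 1 and 3 together show that, for each fixed $k$, the best exponent that holds for all domain sizes is exactly $1-2^{-k}$.

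## 5. STRIPS Tasks

The lower bounds of Section 4 need sufficiently large domains. For Boolean facts, the champion rule gives a tight bound in terms of another parameter. Two rules *overlap* iff some state matches both.

**Theorem 4.** *Let $w\ge2$ and $\Delta\ge1$. Suppose that a STRIPS task $\Pi$ has an order-free solution $\tau$ in which every rule assigns at most $w$ facts and overlaps at most $\Delta$ other rules. Then*
$$U(\Pi)\le|\tau|\,2^{\Delta}\,w^{\lceil\Delta/2\rceil}.$$
*Moreover, there is such a task with $|\tau|=\Delta+2$ and $U(\Pi)\ge(w-1)^{\lceil\Delta/2\rceil}$.*

*Proof.* Orient the overlap graph so that every rule has at most $\lceil\Delta/2\rceil$ in-neighbors. Such an orientation is obtained by joining all vertices of odd degree to an extra vertex and following Euler tours. Let a rule beat its out-neighbors, and fix any total order on the rules.

For a state $s$ with $\tau[s]\ne\emptyset$, let $O(s)$ be the set of rules it matches, and let $R$ be the champion. Let $p_s$ contain all assignments of the rules in $O(s)$. For each in-neighbor of $R$ outside $O(s)$, add to $p_s$ the value in $s$ of one fact on which $s$ contradicts that rule.

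If $s'\models p_s$, then $O(s)\subseteq O(s')$. Every new rule overlaps $R$ and is not an in-neighbor of $R$, so $R$ beats it. By Lemma 1, $R$ is still the champion. As in Theorem 1, mapping each $p_s$ to the action of its champion gives an unambiguous solution. There are $|\tau|$ choices for $R$, at most $2^\Delta$ for $O(s)$, and at most $w^{\lceil\Delta/2\rceil}$ for the added facts. This proves the upper bound.

For the lower bound, take $\Delta+1$ disjoint groups of $w-1$ facts, and three further facts $\mathtt{open}$, $\mathtt{closed}$, and $\mathtt{done}$. Initially only $\mathtt{open}$ is true, and the goal is $\mathtt{done}$. The actions are as follows.

- The action $\mathtt{mix}$ requires $\mathtt{open}$. For each group fact, it has an effect that adds that fact. For each group, it has an effect that adds the whole group and replaces $\mathtt{open}$ by $\mathtt{closed}$.
- The action $\mathtt{finish}_i$ requires $\mathtt{closed}$ and all facts of group $i$. It replaces $\mathtt{closed}$ by $\mathtt{done}$.

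Let $\tau$ map each precondition to its action, with the rule for $\mathtt{mix}$ also requiring $\mathtt{closed}$ to be false. This is an order-free solution with the stated parameters.

Now consider any unambiguous solution. Let $z$ select one fact $z_i$ from each group. For a non-empty set $J$ of groups, let $s(z,J)$ be the closed state whose false group facts are exactly the $z_i$ with $i\notin J$. All these states are reached.

For each $i$, take a rule $R_i$ that $s(z,\{i\})$ matches. Its action must be $\mathtt{finish}_i$. For $i\neq j$, the state $s(z,\{i,j\})$ cannot match both $R_i$ and $R_j$. Hence $R_i$ requires $z_j$ to be false, or $R_j$ requires $z_i$ to be false. By averaging over the pairs, some $R_i$ requires at least $\lceil\Delta/2\rceil$ of the selected facts to be false. Charge $z$ to this rule.

Every group fact that the rule requires to be false is selected by $z$. A rule is therefore charged at most $(w-1)^{\Delta+1-\lceil\Delta/2\rceil}$ times. There are $(w-1)^{\Delta+1}$ choices of $z$, and the bound follows. $\square$

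With $w=4$, this task has $3\Delta+6$ facts and $\Delta+2$ order-free rules. Every unambiguous solution has at least $3^{\Delta/2}$ rules.

**Note 2.** In the same task, break ties by any fixed ranking, and let $\mathtt{finish}_i$ be the lowest-ranked finishing action. It is taken at $s(z,\{i\})$, but at no $s(z,\{i,j\})$ with $j\ne i$. In an unambiguous representation of this policy, a rule that $s(z,\{i\})$ matches must therefore require all $\Delta$ facts $z_j$ with $j\neq i$ to be false. The compressor then returns at least $(w-1)^\Delta$ rules.

For fixed even $\Delta$, this is the square of the optimum, up to a constant factor. The ranked policy and the champion policy reach exactly the same states. They are thus equivalent under the domain-escape pruning of Messa and Pereira (2026), and their concretizer, which rebuilds a policy from these states, may return either one.

## 6. Conclusion and Future Work

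We determined how well unambiguous partial policies can represent solutions that have a simple order-free description. For SAS+ rules of fixed width $k$, the optimal exponent over all domain sizes is $1-2^{-k}$, and tasks of linear size approach it. For STRIPS rules of length $w$ and fixed overlap $\Delta$, the worst-case growth factor is $\Theta(w^{\lceil\Delta/2\rceil})$. Choosing the solution carefully can reduce the output of the compressor substantially, but in the worst case an exponential gap to order-free rules and controllers remains.

Two questions are left open. Theorem 3 needs a domain size that depends on $k$ and $\varepsilon$, so we do not determine the exponent for a fixed small domain such as $q=2$. Also, our hard tasks have unreachable non-goal states that match no rule. The exponent could be smaller when the order-free rules cover every non-goal state.

## Appendix A. Glossary of Symbols

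| Symbol | Meaning |
|---|---|
| $\tau[s]$ | Actions of the rules of $\tau$ that $s$ matches |
| $U(\Pi)$ | Minimum size of an unambiguous solution of $\Pi$ |
| $n,\ q,\ \kappa$ | Number of data variables, their domain size, and number of control values |
| $k$ | Width: the maximum number of data variables in a rule |
| $D(A)$ | Vertices with an arc to every vertex of $A$ |
| $d(n,k)$ | Largest number of dominators that an oriented graph on $[n]$ can give to every $k$-element set |
| $\Pi(H,G)$ | Task with scopes $H$ and relation $G$ |
| $T_x,\ D_x$ | Oriented graph that an unambiguous solution induces at $x$, and its dominators |
| $w,\ \Delta$ | Bounds on rule length and overlap in STRIPS |
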